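\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[lem]{Definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{rem}[lem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\smallskip\noindent\emph{Step #1}:}

\begin{document}

\title[The limit of Bregman $W$-mappings]{Sharp conditions for the existence of the limit of Bregman $W$-mappings in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $W$-mappings $W_n$ of a sequence of nonexpansive mappings with a common fixed point converge pointwise whenever the weights $\beta_k$ stay away from $1$. We determine how much of this survives for Bregman firmly nonexpansive mappings with a common fixed point. Let $f$ be a strongly coercive function on a reflexive Banach space of dimension at least two, and let it be bounded, uniformly convex and uniformly Fr\'echet differentiable on bounded sets. Every constant weight in $(0,1)$ guarantees convergence if and only if $f$ is quadratic. Some constant weight does so if and only if $\nabla f$ is $\delta$-monotone, and then the space is isomorphic to a Hilbert space. For $f=\frac12\|\cdot\|^2$ on an $L_p$-space of dimension at least six, with $1<p<\infty$ and $p\ne2$, convergence is guaranteed for mappings of the whole space exactly when $\sum_k\theta^k\log(1/\beta_k)=\infty$, where $\theta=\min\{2/q,q/2\}$ and $q=p/(p-1)$. For mappings of arbitrary closed convex sets, in infinite dimensions and with $\sup_k\beta_k<1$, the exact condition has $\theta^2$ in place of $\theta$.
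\end{abstract}

\maketitle

\section{\textbf{Introduction}}

In what follows $E$ is a real reflexive Banach space with dual $E^*$, the value of $\xi\in E^*$ at $x\in E$ is written $\ip{x}{\xi}$, and $C$ is a nonempty closed convex subset of $E$. The fixed point set of a mapping $T:C\to E$ is written $F(T)$. By \emph{weights} we mean a sequence $\{\beta_k\}_{k\ge1}$ in $(0,1]$.

A standard way to combine infinitely many mappings $T_k:C\to C$ is to form their $W$-mappings
\[
U_{n,n+1}=I,\qquad U_{n,k}=\beta_kT_kU_{n,k+1}+(1-\beta_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.
\]
The usefulness of this construction rests on a result of 2001, due to Shimoji and Takahashi, which reduces the whole family to one mapping.

\begin{thm}[\cite{ST}]\label{ST}
Let $E$ be strictly convex, let $T_k:C\to C$ be nonexpansive mappings with a common fixed point, and let $0<\beta_k\le b<1$. Then $Wx=\lim_nW_nx$ exists for every $x\in C$, and $F(W)=\bigcap_kF(T_k)$.
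\end{thm}

For recent work on the influence of the weights on rates of convergence, see \cite{rates}. In 2015, Naraghirad and Timnak \cite{NT} carried the construction over to the Bregman distance of a convex function $f$. Let $P_C$ be the Bregman projection onto $C$, and put
\[
y\oplus_\beta x=\nabla f^*\big(\beta\nabla f(y)+(1-\beta)\nabla f(x)\big).
\]
The \emph{Bregman $W$-mapping} $W_n:C\to E$ is given by
\begin{equation}\label{W}
\begin{cases}
U_{n,n+1}x=x,\\
V_{n,k}x=(T_kU_{n,k+1}x)\oplus_{\beta_k}x,\qquad U_{n,k}x=P_CV_{n,k}x\qquad(k=n,\dots,1),\\
W_nx=V_{n,1}x.
\end{cases}
\end{equation}
They obtained the following result for each fixed $n$. The terminology is explained in Section 2.

\begin{thm}[\cite{NT}]
Let $f$ be admissible, let $T_1,\dots,T_n$ be Bregman weak relatively nonexpansive self-mappings of $C$ with a common fixed point, and let $0<\beta_k<1$. Then $W_n$ is Bregman weak relatively nonexpansive, and $F(W_n)=\bigcap_{k\le n}F(T_k)$.
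\end{thm}

In 2022, Orouji, Soori, O'Regan and Agarwal \cite{OSOA} proposed a projection algorithm that evaluates $W_n$ at its $n$th step. In Step 7 of the proof of \cite[Theorem 3.1]{OSOA}, a relation $\|v_n-W_nv_n\|\to0$ is used as though $W_n$ were a single mapping. For nonexpansive families, the usual justification of such a step is Theorem \ref{ST}. One is therefore led to ask whether the results of \cite{NT,OSOA} can be strengthened in the same way, by replacing the Bregman $W$-mappings with their limit. Both papers allow weights $\beta_{n,k}$ that depend on $n$. Since we ask for a limit, we take $\beta_{n,k}=\beta_k$.

In this paper we find out how far this is possible. We work with Bregman firmly nonexpansive mappings that have a common fixed point. This class contains Bregman projections and resolvents. It is contained in the class used in \cite{NT,OSOA}, so all our counterexamples apply there as well. For admissible $f$ we prove the following.

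\begin{itemize}
\item[(A)] If $\dim E\ge2$, then $W_nx$ always converges under the hypothesis $\sup_k\beta_k<1$ if and only if $f$ is quadratic. For every other $f$, the projections onto two line segments give a counterexample (Theorem \ref{A}).
\item[(B)] Some constant weight in $(0,1)$ guarantees convergence if and only if $\nabla f$ is $\delta$-monotone. If $E$ is not isomorphic to a Hilbert space, then no admissible $f$ has such a weight (Theorem \ref{B}).
\item[(C)] Let $E=L_p$ with $1<p<\infty$ and $p\neq2$, and let $f=\frac1r\|\cdot\|^r$ with $r$ between $2$ and $p$. Put $q=p/(p-1)$ and $\theta=\min\{2/q,q/2\}$. If $\dim E\ge6$, the weights guarantee convergence for $C=E$ if and only if
\[
\sum_k\theta^k\log\frac1{\beta_k}=\infty .
\]
If $\dim E=\infty$ and $\sup_k\beta_k<1$, they guarantee convergence for all $C$ if and only if the same holds with $\theta^2$ in place of $\theta$ (Theorem \ref{Lp}).
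\end{itemize}

Thus the threshold in $L_p$ is doubly exponential. In $\ell_4$, for instance, the weights $\beta_k=\exp(-A^k)$ suffice on the whole space exactly when $A\ge3/2$, and on all closed convex sets exactly when $A\ge9/4$.

We know of no earlier result that decides when the limit of \eqref{W} exists. The sufficiency part of (C) iterates a H\"older estimate of a familiar kind; see Alber \cite{Al} and Kostecki \cite{Ko} for moduli of continuity of Bregman projections and resolvents. The resulting series is reminiscent of Herschfeld's criterion for nested radicals \cite{He}. The main work is in the necessity part, where the full H\"older loss has to occur at every level of one recursion. The $\delta$-monotone mappings in (B) come from the work of Kovalev and Maldonado \cite{Kov,KM} on quasiconformal gradients.

\section{\textbf{Preliminaries}}

We call a convex function $f:E\to\R$ \emph{admissible} if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $f$ is bounded, uniformly convex and uniformly Fr\'echet differentiable on bounded sets. The functions in \cite[Theorem 3.1]{OSOA} are admissible. From now on $f$ is admissible, $f^*$ is its conjugate, and
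\[
\hat x=\nabla f(x),\qquad G=\nabla f^*,\qquad D_f(y,x)=f(y)-f(x)-\ip{y-x}{\hat x}.
\]

We use some standard facts, for which see \cite[Section 3.6]{Za} and \cite[Section 2]{OSOA}. The mapping $\nabla f$ is a bijection of $E$ onto $E^*$ with inverse $G$. Both are bounded and uniformly continuous on bounded sets. We have
\[
\ip{x-y}{\hat x-\hat y}=D_f(x,y)+D_f(y,x)>0\qquad(x\ne y),
\]
and for bounded sequences
\begin{equation}\label{seq}
D_f(y_n,x_n)\to0\quad\Longrightarrow\quad\|y_n-x_n\|\to0 .
\end{equation}
Since $D_f(z,y)=f(z)+f^*(\hat y)-\ip{z}{\hat y}$ and $f^*$ is convex and strongly coercive, the sublevel sets of $D_f(z,\cdot)$ are bounded, and
\begin{equation}\label{cvx}
D_f(z,y\oplus_\beta x)\le\beta D_f(z,y)+(1-\beta)D_f(z,x).
\end{equation}

The Bregman projection $P_Ku$ of $u$ onto a nonempty closed convex set $K$ is the minimizer of $D_f(\cdot,u)$ over $K$. For $y\in K$,
\begin{equation}\label{VI}
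y=P_Ku\quad\Longleftrightarrow\quad\ip{y-z}{\hat u-\hat y}\ge0\quad\text{for all }z\in K.
\end{equation}
If $K$ is the closed convex hull of a set, it is enough to test the points $z$ of that set.

A mapping $T:C\to E$ is \emph{Bregman weak relatively nonexpansive} if $F(T)\ne\emptyset$, if $D_f(z,Tu)\le D_f(z,u)$ for $z\in F(T)$ and $u\in C$, and if $u_n\to u$ and $Tu_n\to u$ imply $Tu=u$. It is \emph{Bregman firmly nonexpansive} if
\begin{equation}\label{firm}
\ip{Tu-Tv}{\nabla f(Tu)-\nabla f(Tv)}\le\ip{Tu-Tv}{\hat u-\hat v}\qquad(u,v\in C).
\end{equation}
Bregman projections and resolvents of monotone operators satisfy \eqref{firm}; see \cite{BBC}. For $v=z\in F(T)$, inequality \eqref{firm} reads
\begin{equation}\label{fejer}
D_f(z,Tu)+D_f(Tu,u)\le D_f(z,u).
\end{equation}
If $u_n\to u$ and $Tu_n\to u$, then \eqref{firm} for the pair $u_n,u$ gives $\ip{u-Tu}{\hat u-\nabla f(Tu)}\le0$ in the limit, so $Tu=u$. Hence a Bregman firmly nonexpansive mapping with a fixed point is Bregman weak relatively nonexpansive.

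\begin{de}
A \emph{consistent family on $C$} is a sequence of Bregman firmly nonexpansive mappings $T_k:C\to C$ with a common fixed point. The weights $\{\beta_k\}$ are \emph{sufficient on $C$} if the sequence $\{W_nx\}$ of \eqref{W} converges in norm for every consistent family on $C$ and every $x\in C$.
\end{de}

\begin{lem}\label{closed}
Let $\{T_k\}$ be a consistent family on $C$, and let the weights be arbitrary.
\begin{itemize}
\item[(i)] If $x$ ranges over a bounded subset of $C$, then all the points $V_{n,k}x$, $U_{n,k}x$ and $T_kU_{n,k+1}x$ lie in one bounded set.
\item[(ii)] If $x_n\in C$, $x_n\to x$ and $W_nx_n\to x$, then $x\in\bigcap_kF(T_k)$.
\end{itemize}
\end{lem}

\begin{proof}
Fix a common fixed point $z$. Put $V_{n,n+1}x=x$ and $e_{n,k}(x)=D_f(z,x)-D_f(z,V_{n,k}x)$. By \eqref{cvx}, and by \eqref{fejer} for $T_k$ and $P_C$,
\begin{equation}\label{energy}
e_{n,k}(x)\ge\beta_k\big[e_{n,k+1}(x)+D_f(U_{n,k+1}x,V_{n,k+1}x)+D_f(T_kU_{n,k+1}x,U_{n,k+1}x)\big].
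\end{equation}
Since $e_{n,n+1}=0$, every $e_{n,k}$ is nonnegative. Together with \eqref{fejer}, this shows that each point $y$ listed in (i) satisfies $D_f(z,y)\le D_f(z,x)$, and (i) follows.

For (ii), suppose that $V_{n,k}x_n\to x$ as $n\to\infty$, which is true for $k=1$. Then $e_{n,k}(x_n)\to0$. Also $T_kU_{n,k+1}x_n\to x$, because $\beta_k>0$. By \eqref{energy} and \eqref{seq}, $U_{n,k+1}x_n\to x$ and $V_{n,k+1}x_n\to x$. Hence $T_kx=x$, and we may continue by induction on $k$.
\end{proof}

By part (ii), an algorithm may identify common fixed points even when $\lim_nW_n$ does not exist. The examples below concern the limit itself. They all rest on the next lemma. We say that a sequence \emph{oscillates} if it equals one point for all odd indices and a different point for all even indices. We put $\sigma_k=+$ for odd $k$ and $\sigma_k=-$ for even $k$, and we identify the signs with $\pm1$.

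\begin{lem}\label{two}
Let $x,y_k^\pm\in C$ with $y_1^+\neq y_1^-$, and put $u_k^\pm=P_C(y_k^\pm\oplus_{\beta_k}x)$. Suppose that
\begin{equation}\label{orbits}
T_kx=y_k^{\sigma_k},\qquad T_ku_{k+1}^\pm=y_k^\pm\qquad(k\ge1).
\end{equation}
Then $W_nx=y_1^{\sigma_n}\oplus_{\beta_1}x$ for all $n$, so $\{W_nx\}$ oscillates.
\end{lem}

\begin{proof}
Downward induction on $k$ gives $T_kU_{n,k+1}x=y_k^{\sigma_n}$ for $k=n,\dots,1$.
\end{proof}

Finally, we record three known results.

\begin{lem}[{\cite[Section 2.6]{Be}}]\label{affine}
A bijection between real affine planes that maps lines onto lines is affine.
\end{lem}

\begin{lem}[\cite{Jo}]\label{joichi}
If the finite-dimensional subspaces of a Banach space are at uniformly bounded Banach--Mazur distance from Euclidean spaces, then the space is isomorphic to a Hilbert space.
\end{lem}

\begin{lem}[\cite{XR}]\label{xr}
Let $X$ be smooth and uniformly convex, with modulus of convexity $\delta_X$. Let $r>1$, and let $J_r$ be the gradient of $\frac1r\|\cdot\|^r$. There is $c>0$ such that
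\[
\ip{x-y}{J_rx-J_ry}\ge c\,m^r\,\delta_X\Big(\frac{\|x-y\|}{2m}\Big)\qquad\text{whenever }m=\max\{\|x\|,\|y\|\}>0 .
\]
\end{lem}

\section{\textbf{Main results}}

\begin{thm}\label{A}
Let $\dim E\ge2$ and let $f$ be admissible. The following are equivalent:
\begin{itemize}
\item[(i)] $f$ is quadratic, that is, $\nabla f$ is affine;
\item[(ii)] all weights with $\sup_k\beta_k<1$ are sufficient on every $C$;
\item[(iii)] every constant weight $\beta\in(0,1)$ is sufficient on $E$.
\end{itemize}
If {\rm(i)} fails, there are segments $K_1,K_2$ with a common endpoint and the following property. For $C=E$, the family $P_{K_1},P_{K_2},P_{K_1},\dots$ and every constant weight $\beta<1$ close enough to $1$, the sequence $\{W_nx\}$ oscillates for some $x$.
\end{thm}

\begin{proof}
Clearly (ii) implies (iii). The rest is proved in three steps.

\step{1} We show that (i) implies (ii).

Let $H$ be the linear part of $\nabla f$. It is a symmetric positive isomorphism of $E$ onto $E^*$, and $\|Hx\|^2\le\|H\|\ip{x}{Hx}$ by the Cauchy--Schwarz inequality. So $|x|=\ip{x}{Hx}^{1/2}$ is an equivalent Hilbert norm, and $D_f(y,x)=\frac12|y-x|^2$. By \eqref{firm}, the mappings $T_k$ and $P_C$ are nonexpansive for this norm. Moreover $y\oplus_\beta x=\beta y+(1-\beta)x$. Hence, for $m>n$,
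\[
|W_mx-W_nx|\le\beta_1\cdots\beta_n\,|U_{m,n+1}x-x|,
\]
and $\{W_nx\}$ is a Cauchy sequence by Lemma \ref{closed}(i).

\step{2} If (i) fails, there are $\zeta,w\in E^*$ such that $G(\zeta-w)$, $G\zeta$ and $G(\zeta+w)$ are not collinear.

Suppose that there are none. As $G$ is injective, it maps every two-sided arithmetic progression into a line. So for $\xi\ne\xi'$ and rational $t$, the point $G(\xi+t(\xi'-\xi))$ lies on the line through $G\xi$ and $G\xi'$. By continuity $G$ maps lines into lines. It maps them onto lines, since it is continuous and injective and $\|G\xi\|\to\infty$ as $\|\xi\|\to\infty$. Then $G^{-1}$ also maps lines onto lines.

Every point of the plane spanned by two crossing lines lies on a line through two distinct points of their union. Therefore $G$ maps planes onto planes. By Lemma \ref{affine} it is affine on each plane, so it is affine. This is a contradiction.

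\step{3} We construct the segments.

The vectors $G(\zeta\pm w)-G\zeta$ are linearly independent, so some $\psi\in E^*$ is negative on both. Put
\[
w_1=w,\qquad w_2=-w+\varepsilon\psi,\qquad z=G\zeta,\qquad v_i=G(\zeta+w_i)-z .
\]
For small $\varepsilon>0$ the vectors $v_1,v_2$ are independent, and $\ip{v_i}{w_1+w_2}<0$ for $i=1,2$. Let $K_i=[z,z+v_i]$. For all $\beta<1$ close to $1$,
\begin{equation}\label{not}
\ip{v_i}{w_i+\beta w_j}\le0\qquad(\{i,j\}=\{1,2\}).
\end{equation}
Choose $\chi\in E^*$ with $(1-\beta)\ip{v_i}{\chi}=\ip{v_i}{w_i}$ for $i=1,2$, and let $x=G(\zeta+\chi)$. Note that $\ip{v_i}{w_i}>0$. By \eqref{VI},
\[
P_{K_i}u=z\iff\ip{v_i}{\hat u-\zeta}\le0,\qquad
P_{K_i}u=z+v_i\iff\ip{v_i}{\hat u-\zeta}\ge\ip{v_i}{w_i}.
\]
The choice of $\chi$ and \eqref{not} now give
\[
P_{K_i}x=P_{K_i}(z\oplus_\beta x)=z+v_i,\qquad P_{K_i}\big((z+v_j)\oplus_\beta x\big)=z .
\]
Thus Lemma \ref{two} applies, with $(y_k^+,y_k^-)=(z+v_1,z)$ for odd $k$ and $(y_k^+,y_k^-)=(z,z+v_2)$ for even $k$. In particular (iii) fails.
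\end{proof}

One may hope to restore convergence by taking a small constant weight. The next theorem shows when this succeeds. As in \cite{Kov}, the mapping $\nabla f$ is called \emph{$\delta$-monotone}, where $0<\delta\le1$, if
\begin{equation}\label{delta}
\ip{x-y}{\hat x-\hat y}\ge\delta\,\|x-y\|\,\|\hat x-\hat y\|\qquad(x,y\in E).
\end{equation}

\begin{thm}\label{B}
Let $f$ be admissible. The following are equivalent:
\begin{itemize}
\item[(i)] $\nabla f$ is $\delta$-monotone for some $\delta$;
\item[(ii)] for some $b>0$, all weights with $\sup_k\beta_k\le b$ are sufficient on every $C$;
\item[(iii)] some constant weight $\beta\in(0,1)$ is sufficient on $E$.
\end{itemize}
These conditions imply that $E$ is isomorphic to a Hilbert space. If they fail, then for every constant weight $\beta\in(0,1)$ there are a consistent family $S_1,S_2,S_1,S_2,\dots$ on $E$ and a point $x$ for which $\{W_nx\}$ oscillates.
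\end{thm}

\begin{proof}
Assume (i). By \eqref{firm} and \eqref{delta}, every Bregman firmly nonexpansive $T$ satisfies $\|\nabla f(Tu)-\nabla f(Tv)\|\le\delta^{-1}\|\hat u-\hat v\|$. Applying this to $T_k$ and $P_C$, we get for $m>n$
\[
\|\nabla f(W_mx)-\nabla f(W_nx)\|\le\delta^{-2n}\beta_1\cdots\beta_n\,\|\nabla f(U_{m,n+1}x)-\hat x\| .
\]
By Lemma \ref{closed}(i), condition (ii) holds with $b=\delta^2/2$. Clearly (ii) implies (iii).

Now fix $\beta\in(0,1)$, and assume that no consistent family of period two on $E$ gives an oscillating sequence for this weight. In Steps 1 and 2 we deduce (i), which proves the equivalence and the last assertion. Put
\[
\Gamma=\{(y-y',\ \nabla f(y)-\nabla f(y')):y,y'\in E\}.
\]

\step{1} There are no pairs $(v_1,w_1),(v_2,w_2)\in\Gamma$ with
\begin{equation}\label{cycle}
\beta\ip{v_1}{w_2}>\ip{v_1}{w_1},\qquad\beta\ip{v_2}{w_1}>\ip{v_2}{w_2}.
\end{equation}

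Suppose that there are, and write $v_i=y_i^+-y_i^-$ and $w_i=\hat y_i^+-\hat y_i^-$. Then $v_1,v_2\neq0$, and the four pairings in \eqref{cycle} are positive. If $v_2$ were a multiple of $v_1$, the product of the two inequalities would give $\beta^2>1$. So $v_1,v_2$ are independent, and there is $\nu\in E^*$ with $\ip{v_1}{\nu}>0>\ip{v_2}{\nu}$.

Choose $z\in E$ such that the four numbers $\ip{y_i^\pm-z}{\nu}$ are positive and $z,y_i^+,y_i^-$ are not collinear for $i=1,2$. Let $K_i=\conv\{z,y_i^+,y_i^-\}$. For $\{i,j\}=\{1,2\}$, choose $\ell_i\in E^*$ such that
\begin{gather*}
\ip{v_i}{\beta\hat y_j^--\hat y_i^-}\le\ip{v_i}{\ell_i}\le\ip{v_i}{\beta\hat y_j^+-\hat y_i^+},\\
\ip{y_i^\pm-z}{\ell_i}\le\ip{y_i^\pm-z}{\beta\hat y_j^\pm-\hat y_i^\pm}.
\end{gather*}
The first line can be satisfied by \eqref{cycle}. Since $v_i$ and $y_i^--z$ are independent, we can then satisfy the second by making $\ip{y_i^--z}{\ell_i}$ very negative. By \eqref{VI}, these inequalities say that
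\begin{equation}\label{tilt}
P_{K_i}G(\beta\hat y_j^\pm-\ell_i)=y_i^\pm .
\end{equation}

For $L>0$ define
\[
x=G(L\nu),\qquad S_iu=P_{K_i}G\big(\hat u-(1-\beta)L\nu-\ell_i\big).
\]
A translation in $E^*$ does not change differences, so $S_i$ inherits \eqref{firm} from $P_{K_i}$. By \eqref{tilt}, $S_i(y_j^\pm\oplus_\beta x)=y_i^\pm$ for every $L$. For large $L$ we have $\ip{y_i^\pm-z}{(1-\beta)L\nu+\ell_i}\ge0$, and so $S_iz=z$ by \eqref{VI}. Again by \eqref{VI}, for large $L$ the point $S_ix=P_{K_i}G(\beta L\nu-\ell_i)$ is the vertex of $K_i$ at which $\nu$ is largest. That is, $S_1x=y_1^+$ and $S_2x=y_2^-$. By Lemma \ref{two} the sequence $\{W_nx\}$ oscillates, contrary to our assumption.

\step{2} We prove \eqref{delta}.

For $1\le\|\eta\|\le2$, the norm $\|G\eta-G0\|$ is bounded above and bounded away from $0$. By \eqref{seq}, there is therefore $c>0$ such that
\begin{equation}\label{unit}
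\ip{G\eta-G0}{\eta}\ge c\,\|G\eta-G0\|\,\|\eta\|\qquad(1\le\|\eta\|\le2).
\end{equation}
Let $\xi,w\in E^*$ with $w\neq0$, and let $v=G(\xi+w)-G\xi$. Suppose that $\omega\in E^*$ satisfies $\beta\ip{v}{\omega}>\ip{v}{w}$. We shall bound $\|\omega\|$ from below.

Put $w'=\omega+\frac\beta2w$. Then $\ip{v}{\beta w'-w}>0$, and in particular $w'\ne0$. Choose positive integers $M,N$ with $1\le\|Mw'/N\|\le2$. The vector $v$ is a sum of $N$ increments of $G$ with step $w/N$. One of them, say $v_1$, satisfies $\ip{v_1}{\beta w'-w}>0$. Step 1, with $w_1=w/N$ and $w_2=w'/N$, shows that every increment $v_2$ of $G$ with step $w'/N$ satisfies $\ip{v_2}{\beta w-w'}\le0$. Adding $M$ consecutive such increments, we obtain
\[
\ip{v'}{\beta w-w'}\le0,\qquad\text{where }v'=G(Mw'/N)-G0 .
\]
Since $\beta w-w'=w'-2\omega$, this and \eqref{unit} give
\[
c\|v'\|\|w'\|\le\ip{v'}{w'}\le2\|v'\|\|\omega\|.
\]
Also $\|w'\|\ge\frac\beta2\|w\|-\|\omega\|$. Hence $\|\omega\|\ge\delta_0\|w\|$, where $\delta_0=c\beta/(2c+4)$.

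Consequently $\beta\ip{v}{\omega}\le\ip{v}{w}$ whenever $\|\omega\|<\delta_0\|w\|$. Taking the supremum over these $\omega$ gives \eqref{delta} with $\delta=\beta\delta_0$.

\step{3} Condition (i) implies that $E$ is isomorphic to a Hilbert space.

This step concerns only $\delta$-monotone gradients (compare \cite{KM}), and we include it for completeness. Let $Y\neq\{0\}$ be a finite-dimensional subspace of $E$. Let $g$ be the convolution of $f|_Y$ with a smooth compactly supported probability density on $Y$. Restriction does not increase dual norms, so by the triangle inequality $\nabla g:Y\to Y^*$ satisfies \eqref{delta}. Since $g$ is strictly convex, it has a nonzero Hessian $H$ at some point. The form $Q(v)=\ip{v}{Hv}$ then satisfies $Q(v)\ge\delta\|v\|\|Hv\|$.

Let $v_0,v_1$ be unit vectors of $Y$. After replacing $v_1$ by $-v_1$ if necessary, a norming functional of $v_0$ is nonnegative at $v_1$. For $0\le t\le1$, the vector $v_t=(1-t)v_0+tv_1$ then has norm at least $\max\{1-t,2t-1\}\ge1/3$. So
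\[
\Big|\frac{d}{dt}Q(v_t)\Big|\le4\|Hv_t\|\le\frac{12}{\delta}\,Q(v_t),
\]
and $Q(v_1)\le e^{12/\delta}Q(v_0)$. As $Q\not\equiv0$, the space $Y$ is $e^{6/\delta}$-isomorphic to a Euclidean space. Lemma \ref{joichi} completes the proof.
\end{proof}

When constant weights fail, rapidly decreasing ones may still be sufficient.

\begin{thm}\label{suff}
Let $f$ be admissible, let $r_1,r_2\ge2$, and suppose that $\theta=\frac{r_1}{(r_1-1)r_2}<1$. Assume that for each bounded set there is $c>0$ such that, on that set,
\begin{equation}\label{power}
\ip{x-y}{\hat x-\hat y}\ge c\max\{\|x-y\|^{r_1},\ \|\hat x-\hat y\|^{r_2}\}.
\end{equation}
Put $\gamma=\theta$ if $C=E$, and $\gamma=\theta^2$ otherwise. Suppose that $\sum_k\gamma^k\log(1/\beta_k)=\infty$. Then, for every consistent family on $C$, the mappings $W_n$ converge uniformly on bounded sets to a mapping $W$ with $F(W)=\bigcap_kF(T_k)$. On each bounded subset of $C$ there is a constant $M$ such that
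\[
\|\nabla f(W_nx)-\nabla f(Wx)\|\le M\prod_{k=1}^n\beta_k^{\gamma^{k-1}} .
\]
\end{thm}

\begin{proof}
Let $x$ range over a bounded subset of $C$. By Lemma \ref{closed}(i), one constant $c$ serves in \eqref{power} for all points that occur in \eqref{W}. Let $T$ be $T_k$ or $P_C$, let $u,v$ be points to which it is applied there, and let $\Sigma$ be the left side of \eqref{firm}. Then
\[
\Sigma\le\|Tu-Tv\|\,\|\hat u-\hat v\|\le(\Sigma/c)^{1/r_1}\|\hat u-\hat v\| .
\]
Since $\Sigma\ge c\|\nabla f(Tu)-\nabla f(Tv)\|^{r_2}$, we get $\|\nabla f(Tu)-\nabla f(Tv)\|\le M_0\|\hat u-\hat v\|^\theta$, where $M_0$ depends only on $c,r_1,r_2$.

For $k\le n<m$ put $d_k=\|\nabla f(V_{m,k}x)-\nabla f(V_{n,k}x)\|$. There is $M_1\ge1$, independent of $k,n,m,x$, such that $d_n\le M_1\beta_n$ and $d_k\le M_1\beta_kd_{k+1}^{\gamma}$ for $k<n$. Hence
\[
d_1\le M_1^{1/(1-\gamma)}\prod_{k=1}^n\beta_k^{\gamma^{k-1}},
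\]
and the right side tends to $0$ as $n\to\infty$. Since $G$ is uniformly continuous on bounded sets, the convergence and the estimate follow. A common fixed point of the $T_k$ is fixed by each $W_n$, and so by $W$. The converse is Lemma \ref{closed}(ii) with $x_n=x$.
\end{proof}

\section{\textbf{Applications}}

We now specialize to powers of the norm of $L_p$ and show that Theorem \ref{suff} is exact there, for both values of $\gamma$. In this section
\begin{equation}\label{setting}
E=L_p(\mu),\quad 1<p<\infty,\quad p\ne2,\quad f=\tfrac1r\|\cdot\|^r,\quad \min\{2,p\}\le r\le\max\{2,p\}.
\end{equation}
The conjugate exponents of $p$ and $r$ are $q$ and $r'$, and $\theta=\min\{2/q,q/2\}$. For $r=2$, the mapping $P_K$ is Alber's generalized projection \cite{Al}.

Disjointly supported unit vectors of $E$ span an isometric copy of $\ell_p^N$ or $\ell_p$, and their norming functionals span a copy of $\ell_q^N$ or $\ell_q$ in $E^*$. In these coordinates
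\begin{equation}\label{G}
G\xi=\|\xi\|^{r'-q}j(\xi)\quad(\xi\ne0),\qquad\text{where }j(\xi)_i=|\xi_i|^{q-1}\sgn\xi_i .
\end{equation}
For $0<s\le1$ define two vectors of $\R^4$ by
\[
v^\pm(s)=\begin{cases}(1\pm s,\ 1\mp s,\ \pm s^\theta,\ \mp s^\theta),&q>2,\\ (\pm s,\ \mp s,\ 1\pm s^\theta,\ 1\mp s^\theta),&q<2.\end{cases}
\]
They have the same $\ell_q$-norm, and their entries have modulus at most $2$. Put
\[
d(s)=j(v^+(s))-j(v^-(s)),\qquad R(w_1,w_2,w_3,w_4)=(w_3,w_4,w_1,w_2).
\]
Each projection below detects a difference of order $s$ in the first pair of coordinates and produces a difference of order $s^\theta$ in the second pair. The permutation $R$ passes this difference to the next projection.

\begin{lem}\label{amp}
For each $s\in(0,1]$ there is $a=a(s)\in(0,2^q]$ such that, for all $\alpha\ge0$ and $t\in(0,1]$,
\[
\pm\ip{d(s)}{\alpha Rv^\pm(t)-v^\pm(s)}\ge2a\,(\alpha t^\theta-2s).
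\]
\end{lem}

\begin{proof}
We have $d(s)=(a,-a,a',-a')$ with $a,a'>0$. If $q>2$, then $a=(1+s)^{q-1}-(1-s)^{q-1}\ge2s$ and $a's^\theta=2s^{\theta q}=2s^2$. If $q<2$, then $a=2s^{q-1}$ and $a'=(1+s^\theta)^{q-1}-(1-s^\theta)^{q-1}\le2s^\theta$, so that $a's^\theta\le2s^q$. In both cases $a\le2^q$ and $a's^\theta\le as$. Therefore
\[
\pm\ip{d(s)}{Rv^\pm(t)}=2at^\theta+2a't\ge2at^\theta,\qquad
\pm\ip{d(s)}{v^\pm(s)}=2as+2a's^\theta\le4as. \qedhere
\]
\end{proof}

We write dual vectors as $\eta=(\eta_1,\eta_2;\eta';\eta'')$, with a \emph{middle block} $\eta'\in\R^4$ and a \emph{tail} $\eta''\in\ell_q$. The tail may be absent.

\begin{lem}\label{gate}
Let $h>0$, $0<m\le1/8$ and $0<s\le1$. Let $\sigma$ be a sign and $\tau$ a tail. Define $\varepsilon>0$ by $\varepsilon^{q-1}=4m^qa(s)s$, and put
\[
\xi^\pm=(h,\ \pm\sigma\varepsilon;\ m\,v^\pm(s);\ \tau),\qquad y^\pm=G\xi^\pm,\qquad K=\conv\{0,y^+,y^-\}.
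\]
Then $\varepsilon\le2m$. Moreover, let $\eta$ satisfy
\begin{equation}\label{origin}
\ip{j(\xi)}{\eta-\xi}\ge0\qquad\text{for }\xi=\xi^+\text{ and }\xi=\xi^- .
\end{equation}
\begin{itemize}
\item[(i)] If $\eta_2=1$ and $\eta'=0$, then $P_KG\eta=y^\sigma$.
\item[(ii)] If $|\eta_2|\le1$ and $\eta'=\alpha Rv^\pm(t)$ with $0<t\le1$ and $\alpha t^\theta\ge8ms$, then $P_KG\eta=y^\pm$.
\end{itemize}
\end{lem}

\begin{proof}
We have $\varepsilon^{q-1}\le8m(2m)^{q-1}\le(2m)^{q-1}$, so $\varepsilon\le2m\le1/4$. Since $\|\xi^+\|=\|\xi^-\|$, formula \eqref{G} gives $y^\pm=c\,j(\xi^\pm)$ with one constant $c>0$. Thus \eqref{origin} is the inequality \eqref{VI} for the vertex $0$. It remains to prove, for the relevant sign, that
\[
I^\pm=\ip{j(\xi^\pm)-j(\xi^\mp)}{\eta-\xi^\pm}\ge0 .
\]
Only the second coordinate and the middle block contribute. If $\eta'=\alpha Rv^\pm(t)$ with $\alpha\ge0$, then Lemma \ref{amp} gives
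\[
I^\pm\ge\big(\pm2\sigma\varepsilon^{q-1}\eta_2-2\varepsilon^q\big)+\big(2am^{q-1}\alpha t^\theta-\varepsilon^{q-1}\big).
\]
In case (i) we take $\alpha=0$ and the sign $\sigma$. In case (ii) we use $|\eta_2|\le1$ and $2am^{q-1}\alpha t^\theta\ge4\varepsilon^{q-1}$. In both cases the right side is at least $\varepsilon^{q-1}(1-2\varepsilon)>0$.
\end{proof}

\begin{thm}\label{Lp}
Let $E$ and $f$ be as in \eqref{setting}.
\begin{itemize}
\item[(a)] Let $\dim E\ge6$. The weights $\{\beta_k\}$ are sufficient on $E$ if and only if
\[
\sum_{k=1}^\infty\theta^k\log\frac1{\beta_k}=\infty .
\]
\item[(b)] Let $\dim E=\infty$ and $\sup_k\beta_k<1$. The weights $\{\beta_k\}$ are sufficient on every nonempty closed convex $C\subseteq E$ if and only if
\[
\sum_{k=1}^\infty\theta^{2k}\log\frac1{\beta_k}=\infty .
\]
\end{itemize}
In each case, if the series converges, there is an example in which $\{W_nx\}$ oscillates and every $T_k$ is the Bregman projection onto a triangle with vertex $0$.
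\end{thm}

\begin{proof}
The proof has five steps.

\step{1} The conditions are sufficient.

The modulus of convexity of $L_p$ is of power type $\max\{p,2\}$; see \cite[Section 1.e]{LT}. Put $r_1=\max\{p,2\}$ and $r_2=\max\{q,2\}$, so that $r\le r_1$ and $r'\le r_2$. Lemma \ref{xr}, applied to $E$ with exponent $r$ and to $E^*$ with exponent $r'$, gives \eqref{power}. Also $r_1/((r_1-1)r_2)=\theta$, and the condition in (b) implies the one in (a). So Theorem \ref{suff} applies.

\step{2} The condition in (a) is necessary.

Suppose that the series in (a) converges. We use six coordinates. Choose $c\in(0,1/8]$ with $10(2c)^{q-1}\le2^{-q}$, and put
\[
h_k=1-2^{-k},\qquad m_k=c\,2^{-k(p-1)},\qquad s_k=\prod_{i=1}^\infty\big(2^{-p-2}\beta_{k+i}\big)^{\theta^{i-1}} .
\]
The convergence of the series gives $s_k>0$. Clearly $s_k<1$ and $s_k=2^{-p-2}\beta_{k+1}s_{k+1}^\theta$, that is,
\begin{equation}\label{rec}
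\beta_{k+1}m_{k+1}s_{k+1}^\theta=8m_ks_k .
\end{equation}
Let $\varepsilon_k$ be the number that Lemma \ref{gate} attaches to $m_k$ and $s_k$. Define
\[
\hat x=(1,1;0),\qquad\xi_k^\pm=\big(h_k,\ \pm\sigma_k\varepsilon_k;\ m_kR^kv^\pm(s_k)\big),\qquad y_k^\pm=G\xi_k^\pm,
\]
and let $T_k$ be the Bregman projection onto $\conv\{0,y_k^+,y_k^-\}$.

Let $\eta$ be $\hat x$ or one of the vectors $\beta_{k+1}\xi_{k+1}^\pm+(1-\beta_{k+1})\hat x$, and let $\xi$ be $\xi_k^+$ or $\xi_k^-$. Then $\eta_1\ge h_{k+1}$, all entries of $\eta$ have modulus at most $1$, and the last five entries of $\xi$ have modulus at most $2m_k$. Since $(p-1)(q-1)=1$,
\[
\ip{j(\xi)}{\eta-\xi}\ge h_k^{q-1}2^{-k-1}-10(2m_k)^{q-1}\ge2^{-k}\big(2^{-q}-10(2c)^{q-1}\big)\ge0 .
\]
So \eqref{origin} holds. We apply Lemma \ref{gate} after permuting the middle coordinates by $R^k$. Part (i) gives $T_kx=y_k^{\sigma_k}$. By \eqref{rec}, part (ii) applies with $\alpha=\beta_{k+1}m_{k+1}$ and $t=s_{k+1}$, and gives $T_k(y_{k+1}^\pm\oplus_{\beta_{k+1}}x)=y_k^\pm$. By Lemma \ref{two} the sequence $\{W_nx\}$ oscillates.

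\step{3} We define the example for (b).

Suppose that $\beta_k\le b<1$ for all $k$ and that the series in (b) converges. Now $P_C$ must also amplify differences, so the points $y_k^\pm\oplus_{\beta_k}x$ must leave $C$. To arrange this we use a tail that consists of blocks of three coordinates, numbered $1,2,\dots$. In $\R^3$ put
\[
\mathbf e=(1,0,1),\quad\mathbf e'=(0,1,1),\quad\mathbf n=\sgn(2-q)\,(1,1,-1),\quad\mathbf g_k=\beta_k\mathbf e'+(1-\beta_k)\mathbf e .
\]
The vectors $j(\mathbf e)=\mathbf e$ and $j(\mathbf e')=\mathbf e'$ are orthogonal to $\mathbf n$. On the other hand, with $c_0=\frac12|b^{q-2}-1|$,
\[
\ip{j(\mathbf g_k)}{\mathbf n}=\big|\beta_k^{q-1}-\beta_k\big|+\big|(1-\beta_k)^{q-1}-(1-\beta_k)\big|\ge2c_0\beta_k .
\]
On bounded subsets of $\R^3$ the mapping $j$ is H\"older continuous of order $\min\{1,q-1\}$, and $p\min\{1,q-1\}\ge1$. Hence there is $c_1\in(0,1]$ such that the numbers $\lambda_k=c_1\beta_k^p$ satisfy
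\begin{equation}\label{bend}
\ip{j(\mathbf g_k-\lambda_k\mathbf n)}{\mathbf n}\ge c_0\beta_k\qquad(k\ge1).
\end{equation}

Put $h=(1-b)/2$, and choose $c_2\in(0,1/4]$ with $14c_2^{q-1}\le h^q$. The constant $c_3\in(0,1]$ will be fixed in Step 5. Define
\begin{gather*}
\rho_k=c_22^{-k},\qquad m_k=c_3\rho_k^q\beta_k^{p+1},\qquad\kappa_k=\tfrac18m_k(\beta_k/2)^\theta,\\
s_k=\prod_{i=1}^\infty\kappa_{k+i}^{\theta^{2(i-1)}},\qquad t_k=\tfrac12\beta_ks_k^\theta .
\end{gather*}
Then $2m_k\le c_2\le1/4$. Since $\log(1/\kappa_k)=O(k+\log(1/\beta_k))$, the convergence of the series gives $s_k,t_k\in(0,1)$. The relation $s_k=\kappa_{k+1}s_{k+1}^{\theta^2}$ reads
\begin{equation}\label{rec2}
m_{k+1}t_{k+1}^\theta=8s_k .
\end{equation}

Let $\varepsilon_k$ be attached to $m_k$ and $s_k$ as before. Let $\tau_k$ be the tail whose $k$th block is $\rho_k\mathbf e'$ and whose other blocks vanish. Put
\begin{gather*}
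\hat x=\big(1,1;\ 0;\ (\rho_i\mathbf e)_{i\ge1}\big),\qquad\xi_k^\pm=\big(h,\ \pm\sigma_k\varepsilon_k;\ m_kv^\pm(s_k);\ \tau_k\big),\\
\eta_k^\pm=\beta_k\xi_k^\pm+(1-\beta_k)\hat x .
\end{gather*}
We obtain $\omega_k^\pm$ from $\eta_k^\pm$ by three changes:
\begin{itemize}
\item the second coordinate is replaced by $1-\beta_k$;
\item the middle block is replaced by $m_kRv^\pm(t_k)$;
\item the $k$th block of the tail, which is $\rho_k\mathbf g_k$, is replaced by $\rho_k(\mathbf g_k-\lambda_k\mathbf n)$.
\end{itemize}
Finally, let $y_k^\pm=G\xi_k^\pm$ and $u_k^\pm=G\omega_k^\pm$. Let $C$ be the closed convex hull of
\[
Z=\{0,x\}\cup\{y_k^+,y_k^-,u_k^+,u_k^-:k\ge1\},
\]
and let $T_k:C\to C$ be the Bregman projection onto $\conv\{0,y_k^+,y_k^-\}$. This is a consistent family on $C$.

\step{4} The relations \eqref{orbits} hold for these points.

Let $\eta$ be $\hat x$ or $\omega_{k+1}^\pm$, and let $\xi$ be $\xi_k^+$ or $\xi_k^-$. The first coordinate of $\eta$ is at least $1-b=2h$, and all its entries have modulus at most $1$. Apart from its first entry, $\xi$ has at most seven nonzero entries, each of modulus at most $c_2$. Hence
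\[
\ip{j(\xi)}{\eta-\xi}\ge h^q-14c_2^{q-1}\ge0,
\]
which is \eqref{origin}. Lemma \ref{gate}(i) gives $T_kx=y_k^{\sigma_k}$. By \eqref{rec2} and $m_k\le1$, Lemma \ref{gate}(ii) applies with $\alpha=m_{k+1}$ and $t=t_{k+1}$. It gives $T_ku_{k+1}^\pm=y_k^\pm$.

\step{5} For small $c_3$ we have $P_C(y_k^\pm\oplus_{\beta_k}x)=u_k^\pm$ for all $k$.

Fix $k$ and a sign, and put $\nu=\eta_k^\pm-\omega_k^\pm$. By \eqref{VI} we must show that $\ip{u_k^\pm-z}{\nu}\ge0$ for all $z\in Z$. The second coordinate of $\nu$ is $\pm\beta_k\sigma_k\varepsilon_k$, its middle block is $m_k(\beta_kv^\pm(s_k)-Rv^\pm(t_k))$, and the $k$th block of its tail is $\rho_k\lambda_k\mathbf n$. Its other entries vanish.

First let $z=u_k^\mp$. The vectors $\omega_k^+$ and $\omega_k^-$ have equal norms and differ only in the middle block. By \eqref{G}, the number $\ip{u_k^\pm-u_k^\mp}{\nu}$ is therefore a positive multiple of
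\[
\pm\ip{d(t_k)}{\beta_kRv^\pm(s_k)-v^\pm(t_k)}.
\]
By Lemma \ref{amp}, this is at least $2a(t_k)(\beta_ks_k^\theta-2t_k)=0$.

Now let $z\in Z\setminus\{u_k^+,u_k^-\}$. The $k$th block of the tail of $z$ is a multiple of $\mathbf e$ or of $\mathbf e'$, so it is orthogonal to $\mathbf n$. All the vectors $\hat x$, $\xi_i^\pm$ and $\omega_i^\pm$ have norms in $[h,12]$. Thus the norms of the points of $Z$, the scalar factors in \eqref{G} and their reciprocals are bounded in terms of $p,r,b$ alone. The five entries of $\nu$ in the second coordinate and the middle block have modulus at most $4m_k$. Using \eqref{bend}, we obtain
\[
\ip{u_k^\pm-z}{\nu}\ge M^{-1}\rho_k^q\lambda_kc_0\beta_k-Mm_k=\rho_k^q\beta_k^{p+1}\big(M^{-1}c_0c_1-Mc_3\big),
\]
where $M$ depends only on $p,r,b$. This is nonnegative if $c_3\le c_0c_1M^{-2}$.

By Steps 4 and 5 and Lemma \ref{two}, the sequence $\{W_nx\}$ oscillates.
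\end{proof}

For nonexpansive mappings, an error in the innermost evaluation $T_nx$ is never enlarged on its way to $W_nx$. In $L_p$, the evaluation of $W_nx$ by \eqref{W} to a fixed accuracy may require exponentially many correct digits of $T_nx$.

\begin{cor}
Let $E$ and $f$ be as in \eqref{setting}, with $\dim E\ge6$, and suppose that $\sum_k\theta^k\log(1/\beta_k)<\infty$. There are a consistent family of Bregman projections on $E$, points $x,y_n'\in E$ and constants $M,c,\Delta>0$ such that, for every $n$,
\[
\|y_n'-T_nx\|\le M\exp(-c\,\theta^{-n}),
\]
while the use of $y_n'$ in place of $T_nx$ in \eqref{W} moves $W_nx$ by the distance $\Delta$.
\end{cor}

\begin{proof}
In Step 2 above, multiply $s_k$ by $\exp(-\theta^{-k})$. This preserves \eqref{rec}, so \eqref{orbits} still holds. Put $y_n'=y_n^{-\sigma_n}$. By \eqref{G} and the formulas for $\varepsilon_n$ and $d(s_n)$, the norm $\|y_n^+-y_n^-\|$ is at most a constant times a fixed positive power of $s_n$. Also $s_n\le\exp(-\theta^{-n})$. The perturbed recursion ends at $y_1^{-\sigma_n}\oplus_{\beta_1}x$ instead of $y_1^{\sigma_n}\oplus_{\beta_1}x$.
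\end{proof}

\section{\textbf{Numerical Experiment}}

We illustrate Theorem \ref{A} with data that can be checked by hand.

\begin{ex}
Let $E=C=\R^2$ and $f(x)=\frac34(|x_1|^{4/3}+|x_2|^{4/3})$, so that $\hat x=(x_1^{1/3},x_2^{1/3})$. Take
\[
K_1=[(8,8),(0,27)],\qquad K_2=[(8,8),(27,0)],\qquad\beta_k=\tfrac45,\qquad x=(18^3,18^3).
\]
Let $T_k=P_{K_1}$ for odd $k$ and $T_k=P_{K_2}$ for even $k$. Put $\Lambda(u)=-8\hat u_1+19\hat u_2$. By \eqref{VI}, $P_{K_1}u=(0,27)$ if $\Lambda(u)\ge57$, and $P_{K_1}u=(8,8)$ if $\Lambda(u)\le22$. Only three inputs occur:
\[
\begin{array}{c|c|c|c}
\hat u&\Lambda(u)&P_{K_1}u&\nabla f(P_{K_1}u\oplus_{4/5}x)\\ \hline
(18,\ 18)&198&(0,27)&(3.6,\ 6)\\
(5.2,\ 5.2)&57.2&(0,27)&(3.6,\ 6)\\
(6,\ 3.6)&20.4&(8,8)&(5.2,\ 5.2)
\end{array}
\]
The table for $K_2$ is obtained by exchanging the coordinates. Hence $W_nx=(3.6^3,6^3)$ for odd $n$ and $W_nx=(5.2^3,5.2^3)$ for even $n$.
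\end{ex}

\begin{rem}
We have not used the convergence assertion of \cite[Theorem 3.1]{OSOA}. As printed it needs a correction unrelated to $W_n$, because the sets onto which the scheme projects are not nested. To see this, take $C=\R^2$, $f=\frac12\|\cdot\|_2^2$, $T_k=S=I$, all monotone operators equal to zero, $\alpha_n=\frac12$, and the bifunctions $h_i(x,y)=(x_i-8)(y_i-x_i)$ for $i=1,2$. The only common solution is $(8,8)$. The $i$th extragradient step adds $(8-x_i)/4$ to the $i$th coordinate. At $(1,0)$ the scheme therefore projects its starting point onto $\{z:z_2\ge1\}$, and at $(0,1)$ onto $\{z:z_1\ge1\}$. Started at the origin, it ends up alternating between $(1,0)$ and $(0,1)$.
\end{rem}

\section{\textbf{Data Availability}}

All values in Section 5 are exact, and the paper involves no other data.

\end{document}
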